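# The Radius Threshold of Sparse Iterative Proportional Fitting on Images of Bounded Contrast

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Proportional Fitting (IPF) can compare two images using a kernel that only connects pixels at distance at most $R$. It converges as soon as some transport plan respects this radius, and Kurras (2015) proposed to compute a sparse Earth Mover's Distance by doubling $R$ until this happens. We determine how much larger the radius must be before the result is accurate up to a constant factor. Consider a grid of side $N$ in fixed dimension $d\ge2$, source intensities in a fixed range $[1,\Lambda]$, and a fixed power $p\ge1$ of the Euclidean distance as cost. Let $r\le N$ be a feasible integer radius and $R=tr$ for fixed $t\ge1$. For $t<1+\Lambda$, the worst ratio of sparse to unrestricted transport cost is $\Theta(N/r)$. For $t=1+\Lambda$ it is still unbounded. For $t>1+\Lambda$ it is bounded, provided $r$ exceeds a constant. For large $r$, the same threshold governs the costs of the IPF limits at every fixed regularization.

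## 1 INTRODUCTION

The Earth Mover's Distance (EMD) between two images is the least cost of rearranging the intensities of the first into those of the second. Cuturi (2013) showed that a regularized version can be computed by Iterative Proportional Fitting (IPF), which alternately re-scales the rows and columns of a positive kernel matrix. This matrix has one entry for every pair of pixels. However, IPF tolerates zeros: it converges to the relative-entropy projection of the kernel whenever the marginals can be met on its support (Csiszár, 1975).

Kurras (2015) gives an algorithmic proof of this theorem and describes feasibility by graph expansion. In his Section 6 he applies the theorem to the EMD. He suggests keeping only the entries between nearby pixels, and enlarging the radius, for example by doubling, until the problem becomes feasible. This guarantees convergence. It leaves open how the *sparse EMD* obtained in this way compares to the EMD.

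We determine how far this sparsification can be taken. Let the grid have side $N$ and dimension $d\ge2$, and let a move cost the $p$-th power of its length. Let the source intensities lie in $[1,\Lambda]$, and let the integer $r\le N$ be a feasible radius. Write $Q_t(N,r)$ for the worst ratio between the optimal cost at radius $tr$ and the unrestricted optimal cost. For fixed $d,p,\Lambda,t$ we prove

$$
Q_t(N,r)=\begin{cases}
\Theta(N/r) & \text{if } 1\le t<1+\Lambda,\\[2pt]
\Omega\big(\min\{r^{1/2},(N/r)^{1/(2p+1)}\}\big) & \text{if } t=1+\Lambda,\\[2pt]
\Theta(1) & \text{if } t>1+\Lambda \text{ and } r \text{ exceeds a constant.}
\end{cases}
$$

Thus stopping at the first feasible radius can lose a factor of order $N$, even for a uniform source image. Enlarging the radius does not improve the worst-case order until the factor $1+\Lambda$ is reached. This threshold depends on neither $d$ nor $p$.

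The value $1+\Lambda$ has a simple explanation. Mass of density $\Lambda$ that moves a distance $r$ carries a flux $\Lambda r$. A plan of small radius can run a large circulation of this strength against the direction of the cheapest transport. Without that expensive circulation, a region of density $1$ may have to carry a flux $r+\Lambda r$ instead of $r$. The main work is to show that nothing worse can happen.

The smallest feasible radius is the bottleneck distance $W_\infty$. Bouchitté et al. (2007) and Jylhä and Rajala (2016) bound it in terms of the optimal cost. Sodin and Tsirelson (2008) relate it, up to dimensional constants, to locally averaged fluxes. These results do not ask for one plan that is good in both radius and cost. Schmitzer (2019) gives error bounds for sparse IPF, but his truncation adapts to the current dual variables instead of using a fixed radius.

Closest in technique are the $L^1$–$L^\infty$ decomposition and truncation theorems for gradients (DeVore and Scherer, 1979; Acerbi and Fusco, 1984; in sharp form Müller, 1999) and for divergence-free fields (Schiffer, 2021). From this literature we take the idea of modifying a field only where a maximal function is large. To our knowledge, neither the threshold for transport plans nor the order below it was known.

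Section 3 constructs the hard instances. Section 4 shows that their order is optimal below the threshold, and Section 5 proves the constant bound above it. Section 6 draws the consequences for the IPF limits and for the doubling rule.

## 2 PRELIMINARIES

This section fixes the notation and provides two ways of building plans. Throughout, $d\ge2$, $p\ge1$ and $\Lambda\ge1$ are fixed. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $d,p,\Lambda$ and on the parameter $t$ or $\varepsilon$ of the statement at hand.

**Images and plans.** The pixel set is $G=\{1,\dots,N\}^d$ with $N\ge2$, and $|i-j|$ is the Euclidean distance. A *plan* from $\mathbf a$ to $\mathbf b$ is a non-negative matrix $X$ with $X\mathbf 1=\mathbf a$ and $X^T\mathbf 1=\mathbf b$. Its *radius* is the largest $|i-j|$ with $X_{ij}>0$. Its cost, length and moved mass are

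$$
\operatorname{cost}(X)=\sum_{i,j}X_{ij}|i-j|^p,\qquad
\operatorname{len}(X)=\sum_{i,j}X_{ij}|i-j|,\qquad
\operatorname{mov}(X)=\sum_{i\ne j}X_{ij}.
$$

Let $T_R=T_R(\mathbf a,\mathbf b)$ be the least cost of a plan of radius at most $R$. We call $R$ *feasible* if such a plan exists. The unrestricted optimum is $T=T_\infty$; for $p=1$ it is the EMD.

A *$(\Lambda,r)$-pair* consists of positive vectors $\mathbf a\ne\mathbf b$ such that $r$ is feasible and $1\le a_i\le\Lambda$ for all $i$. No bounds are imposed on $\mathbf b$. For integers $1\le r\le N$ and real $t\ge1$, we define $Q_t(N,r)$ as the supremum of $T_{tr}/T$ over all $(\Lambda,r)$-pairs. Clearly $Q_t\ge1$.

**Sparse fitting.** For $\lambda>0$, the kernel $K_R$ has entries $\exp(-\lambda|i-j|^p)$ if $|i-j|\le R$, and zero otherwise. If $R$ is feasible, IPF of $K_R$ to the marginals $\mathbf a,\mathbf b$ converges to the plan $\widehat K_R$ that minimizes

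$$\sum_{i,j} X_{ij}\log\big(X_{ij}/(K_R)_{ij}\big)$$

among the plans of radius at most $R$ (Csiszár, 1975; Kurras, 2015, Theorem 4.1). In particular $\operatorname{cost}(\widehat K_R)\ge T_R$.

**Elementary plans.** The first lemma is standard, and it also holds for general measures (Villani, 2003).

**Lemma 2.1 (Gluing).** *A plan from $\mathbf a$ to $\mathbf a'$ and a plan from $\mathbf a'$ to $\mathbf b$ can be carried out one after the other, giving a plan from $\mathbf a$ to $\mathbf b$. Radius, length and $\operatorname{cost}^{1/p}$ are subadditive under this operation.*

The second describes monotone transport with a prescribed flux $F_k$ from position $k$ to position $k+1$.

**Lemma 2.2 (Conveyor).** *Let $a_k,b_k>0$ be masses on a cycle with $a_k-b_k=F_k-F_{k-1}$, and let $s\ge0$ be an integer. If*

$$-(a_{k+1}+\dots+a_{k+s})\le F_k\le a_{k-s+1}+\dots+a_k\quad\text{for all }k,$$

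*then some plan from $\mathbf a$ to $\mathbf b$ shifts all mass by at most $s$ positions. The same holds on a path $1,\dots,n$ if $F_0=F_n=0$ and $|F_k|\le s\min_l a_l$ for all $k$.*

*Proof.* Extend all sequences periodically to $\mathbb Z$. Choose $A_k$ with $A_k-A_{k-1}=a_k$, and put $B_k=A_k-F_k$. Then $B_k-B_{k-1}=b_k$, and the assumption reads $A_{k-s}\le B_k\le A_{k+s}$.

Send from $k$ to $l$ a mass equal to the length of $(A_{k-1},A_k]\cap(B_{l-1},B_l]$. If this length is positive, then $A_{k-1}<B_l\le A_{l+s}$ and $A_k>B_{l-1}\ge A_{l-1-s}$, so $|k-l|\le s$. The plan is periodic and hence descends to the cycle.

For a path, close it into a cycle. Since $A_0=B_0$, no mass crosses the added edge. □

## 3 LOWER BOUNDS

In this section we prove the following two theorems with one construction.

**Theorem 3.1 (Below the threshold).** *If $1\le t<1+\Lambda$, then $Q_t(N,r)\ge cN/r$.*

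**Theorem 3.2 (At and near the threshold).** *There is a constant $c=c(d,p,\Lambda)>0$ such that for all $\varepsilon\ge0$,*

$$Q_{1+\Lambda+\varepsilon}(N,r)\ge \frac c\theta,\qquad\text{where }\ \theta=\max\big\{\varepsilon^{1/2},\ r^{-1/2},\ (r/N)^{1/(2p+1)}\big\}.$$

The source image is bright except for a thin dark wall. There is a surplus just left of the wall and a deficit just right of it.

**Parameters.** Put $\ell=\lfloor N/4\rfloor$ and $w=\lceil4(1+\Lambda)r\rceil$. Let integers $k,H\ge1$, $s\ge0$ and a real $\xi\in[0,\frac14]$ satisfy

$$\max\{3w,H\}\le\ell/2,\qquad \xi H\le k,\qquad 2\xi\ell\le s,\qquad k^2+s^2\le r^2. \tag{1}$$

Theorem 3.1 only needs the case $\xi=s=0$.

Both images depend only on the column $x=i_1-2\ell$ and the row $y=i_2$. The plans that we construct act separately on each two-dimensional slice.

**The images.** Let $\mathbf a$ equal $1$ on the *wall* $\{|x|\le w,\ y\le\ell\}$, and $\Lambda$ elsewhere. Let $U_x$ equal $(1+\Lambda)k$ for $|x|\le2w$, vanish for $|x|\ge3w$, and interpolate linearly in between. Obtain $\mathbf b^0$ from $\mathbf a$ by subtracting $U_x-U_{x-1}$ at every pixel $(x,y)$ with $y\le\ell$. This changes each entry by at most $\frac14$. With the blocks

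$$P_-=\{-H<x\le0,\ y\le\ell\},\qquad P_+=\{0<x\le H,\ y\le\ell\},$$

define $\mathbf b=\mathbf b^0-\xi\mathbf 1_{P_-}+\xi\mathbf 1_{P_+}$. All entries of $\mathbf b^0$ and $\mathbf b$ are at least $\frac12$.

Three lemmas describe this pair. The first uses a circulation around the whole image to keep the radius small.

**Lemma 3.3 (Feasibility).** *$(\mathbf a,\mathbf b)$ is a $(\Lambda,r)$-pair.*

*Proof.* For $y\le\ell$, let *ring $y$* be the boundary cycle of the square $\{y,\dots,N+1-y\}^2$ in the coordinates $(i_1,i_2)$. The rings are disjoint. The bottom side of ring $y$ contains all $(x,y)$ with $|x|<\ell$, and we orient it towards increasing $x$.

On each ring take the flux $F=U-\Lambda k$, with $U=0$ off the bottom side. It leads from $\mathbf a$ to $\mathbf b^0$ and satisfies $-\Lambda k\le F\le k$. The upper condition of Lemma 2.2 holds with shift $k$, because $\mathbf a\ge1$. The lower condition holds whenever the next $k$ pixels avoid the wall. In the remaining case we are on the bottom side with $|x|\le2w$, where $F=k>0$. So $\mathbf b^0$ is reached by shifts of at most $k$ along the rings.

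Let $P'_\pm$ be the blocks $P_\pm$ shifted up by $\ell$ rows. They meet no ring. Simultaneously with the ring moves, transfer mass along their rows so as to reach

$$\mathbf b^1=\mathbf b^0-\xi\mathbf 1_{P'_-}+\xi\mathbf 1_{P'_+}.$$

The flux is at most $\xi H\le k$, so shifts of at most $k$ suffice.

Next pass from $\mathbf b^1$ to $\mathbf b$ along the column segments with $-H<x\le H$ and $y\le2\ell$. The flux is at most $\xi\ell\le s/2$ in absolute value, and $\mathbf b^1\ge\frac12$. So vertical shifts of at most $s$ suffice.

Since $H+k<\ell$, any mass that takes part in the second step moved only horizontally in the first. The glued plan therefore has radius at most $\sqrt{k^2+s^2}\le r$. □

The second lemma shows that going straight through the wall is cheap.

**Lemma 3.4 (Direct transport).** *$T\le CN^{d-1}\big(r^{p+1}+H\lceil2\xi H\rceil^p\big)$.*

*Proof.* Apply the path version of Lemma 2.2 twice in each row $y\le\ell$. From $\mathbf a$ to $\mathbf b^0$, we shift the mass of $6w$ pixels by at most $w$. From $\mathbf b^0$ to $\mathbf b$, we shift the mass of $2H$ pixels by at most $\lceil2\xi H\rceil$. Each pixel carries mass at most $\Lambda+1$. Now glue the two plans. □

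The third lemma shows that whatever does not fit through the wall is expensive.

**Lemma 3.5 (Forced detour).** *Let $r\le R\le w$, and suppose that $g=(1+\Lambda)k+\xi H-\lfloor R\rfloor$ is positive. Then $T_R\ge c\,g^pN^d$.*

*Proof.* Let $\varphi=\max\{\ell+1-y,0\}$ on the left part $x\le0$, and $\varphi=0$ on the right part $x\ge1$. Put $\Sigma=N^{d-2}\ell(\ell+1)/2$. Summing along the rows, every plan $X$ satisfies

$$\sum_{i,j}X_{ij}(\varphi_i-\varphi_j)=\sum_i\varphi_i(a_i-b_i)=\big((1+\Lambda)k+\xi H\big)\Sigma .$$

Now let $X$ have radius at most $R$. A move from the left part to the right part starts in one of the $\lfloor R\rfloor$ columns $-\lfloor R\rfloor<x\le0$. In these columns $a_i=1$ wherever $\varphi_i>0$. Such moves therefore contribute at most $\lfloor R\rfloor\Sigma$.

All other moves satisfy $\varphi_i-\varphi_j\le|i-j|$. Hence $\operatorname{len}(X)\ge g\Sigma\ge cgN^d$. The total mass is at most $\Lambda N^d$, so Jensen's inequality gives the claim. □

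*Proof (of Theorem 3.1).* Since $Q_t\ge1$, we may assume that $N/r$ exceeds a large constant. Then (1) holds with $k=r$, $H=1$ and $\xi=s=0$. For $R=tr$ we have $g\ge(1+\Lambda-t)r$. The lemmas give $T_{tr}\ge cr^pN^d$ and $T\le Cr^{p+1}N^{d-1}$. □

At the threshold the circulation alone is not enough. We additionally use that a vertical step of length about $\theta r$ takes only about $\theta^2r$ from the horizontal range.

*Proof (of Theorem 3.2).* All constants here depend only on $d,p,\Lambda$. We may assume that $\theta$ is below a small constant. In particular $N/r$ is large and $\ell\ge6w$. Put $h=\lceil\theta^2r\rceil$, so that $\theta^2r\le h\le2\theta^2r$. Choose

$$k=r-h,\qquad s=\lfloor\sqrt{rh}\rfloor,\qquad H=\Big\lceil\frac{2(3+\Lambda)h\ell}{s}\Big\rceil,\qquad \xi=\frac{(3+\Lambda)h}{H}.$$

Then $k^2+s^2\le r^2-rh+h^2\le r^2$ and $2\xi\ell\le s$. The latter also gives $\xi\le\frac14$. From $\theta r/2\le s\le\ell$ we get $H\le C\theta\ell\le\ell/2$. Finally $\xi H=(3+\Lambda)h\le k$. Thus (1) holds.

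The radius $R=(1+\Lambda+\varepsilon)r$ is at most $(1+\Lambda)r+h$, while $(1+\Lambda)k+\xi H=(1+\Lambda)r+2h$. So $g\ge h$. Moreover $r^{p+1}\le\theta^{2p+1}Nr^p\le\theta Nh^p$. Lemmas 3.4 and 3.5 now give

$$T\le C\theta h^pN^d,\qquad T_R\ge ch^pN^d, \tag{2}$$

which proves the theorem. □

## 4 OPTIMALITY BELOW THE THRESHOLD

In this section we show that no pair is worse than those of Theorem 3.1, up to a constant factor.

**Theorem 4.1 (Linear bound).** *For integers $1\le r\le N$, every $(\Lambda,r)$-pair satisfies $T_r\le C(N/r)\,T$. Hence $Q_t(N,r)\le CN/r$ for all $t\ge1$.*

Feasibility is a weak expansion property (compare Kurras, 2015, Proposition 5.1). We show that a cheap plan forces a quantitative form of it, which limits the range of the dual variables. The general principle that expansion yields short flows is familiar from network routing (Kolman and Scheideler, 2006).

We use the edge-isoperimetric inequality of Bollobás and Leader (1991) in the following weak form: at least $\min\{|S|,|G\setminus S|\}^{1-1/d}$ grid edges leave any $S\subseteq G$. Let $S^{+s}$ denote the set of pixels at $\ell_1$-distance at most $s$ from $S$.

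**Lemma 4.2 (Growth of neighborhoods).** *There is a constant $c_d\in(0,1]$ with the following property. Let $1\le s\le N$ be an integer, let $S\ne\emptyset$ satisfy $S^{+s}\ne G$, and put $v=\min\{|S|,|G\setminus S|\}$. Then*

$$|S^{+s}\setminus S|\ge c_d\,s\max\{v,s^d\}^{1-1/d}.$$

*Proof.* Some pixel has $\ell_1$-distance exactly $q=\lceil s/2\rceil$ from $S$. The $\ell_1$-ball of radius $q-1$ around it lies in $S^{+s}\setminus S$ and contains at least $(q/d)^d$ pixels. This settles the case $v\le s^d$.

Let $v>s^d$. If $|S^{+s}\setminus S|>v/2$ we are done, since $v\ge sv^{1-1/d}$. Otherwise, for $0\le u<s$, both $S^{+u}$ and its complement have at least $v/2$ pixels. Each of the $s$ layers $S^{+(u+1)}\setminus S^{+u}$ then has at least $(v/2)^{1-1/d}/(2d)$ pixels. □

*Proof (of Theorem 4.1).* Let $Y$ be a plan of cost $T$, and put $s=\lceil r/2\rceil$. Let $\mu$ be the mass that $Y$ moves farther than $r-s$. These moves have length at least $r/3$, so $\mu\le3^pT/r^p$. Write $\mathbf a(S)=\sum_{i\in S}a_i$, and let $\Gamma(S)$ be the set of pixels within Euclidean distance $r$ of $S$. Following the short moves of $Y$ gives

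$$\mathbf b(\Gamma(S))\ge\mathbf a(S^{+s})-\mu. \tag{3}$$

Put $V_0=2\mu N/(c_ds)$. Then $V_0\ge\mu$ and $V_0r^p\le C(N/r)T$. If $V_0\ge N^d$, the trivial bound $T_r\le\Lambda N^dr^p$ suffices. So assume $V_0<N^d$.

Let $X$ attain $T_r$. Linear programming duality gives $\varphi,\psi$ with $\varphi_i-\psi_j\le|i-j|^p$ whenever $|i-j|\le r$, and with equality where $X_{ij}>0$. For $k\in\mathbb Z$ put $S_k=\{i:\varphi_i\ge-kr^p\}$.

If $j\in\Gamma(S_k)$, then $\psi_j\ge-(k+1)r^p$. Hence every $i$ with $X_{ij}>0$ lies in $S_{k+1}$. Together with (3), this yields

$$\mathbf a(S_{k+1})\ge\mathbf a(S_k^{+s})-\mu. \tag{4}$$

Let $k_0$ be the largest index with $|S_{k_0}|\le V_0$. Let $k_1>k_0$ be the smallest index with $|G\setminus S_{k_1}|\le V_0$. We claim that $k_1-k_0\le CN/r$.

Consider $k_0<k<k_1-1$. Then $v_k=\min\{|S_k|,|G\setminus S_k|\}$ exceeds $V_0$, so $c_dsv_k^{1-1/d}\ge c_dsv_k/N>2\mu$. Also $S_k^{+s}\ne G$, since otherwise (4) would give $|G\setminus S_{k+1}|\le\mu\le V_0$. Lemma 4.2 and (4) imply

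$$\Lambda\,|S_{k+1}\setminus S_k|\ge\tfrac12c_d\,s\max\{v_k,s^d\}^{1-1/d}.$$

Fix $V=2^ms^d\le N^d$ with an integer $m\ge0$, and consider those indices with $\max\{v_k,s^d\}\in[V,2V)$. At each of them, $|S_k|$ lies within $2V$ of $0$ or of $N^d$, and it grows by at least $csV^{1-1/d}$. So there are at most $CV^{1/d}/s$ such indices. Summing this geometric series over $m$ proves the claim.

Now clamp $\varphi$ and $\psi$ to the interval $I=[-(k_1+1)r^p,\,-k_0r^p]$, and call the results $\bar\varphi,\bar\psi$. Clamping is monotone and 1-Lipschitz. Hence $\bar\varphi_i-\bar\psi_j\le|i-j|^p$ still holds for $|i-j|\le r$, and $\bar\varphi_i-\bar\psi_j\ge0$ where $X_{ij}>0$. If $X_{ij}>0$ and $i\in S_{k_1}\setminus S_{k_0}$, neither value is changed. The other rows carry mass at most $2\Lambda V_0$. Since $X$ and $Y$ have the same marginals,

$$T_r-2\Lambda V_0r^p\le\sum_{i,j}X_{ij}(\bar\varphi_i-\bar\psi_j)=\sum_{i,j}Y_{ij}(\bar\varphi_i-\bar\psi_j)\le T+\mu|I|.$$

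Both $V_0r^p$ and $\mu|I|$ are at most $C(N/r)T$. □

## 5 ABOVE THE THRESHOLD

In this section we prove that the factor $1+\Lambda$ in our lower bounds cannot be increased.

**Theorem 5.1 (Constant bound).** *For every $t>1+\Lambda$ there are constants $r_0,C$ such that, for all $N$ and all real $r\ge r_0$, every $(\Lambda,r)$-pair satisfies $T_{tr}\le CT$.*

Some condition on $r$ is necessary because of rounding. For $\Lambda=\frac32$, $r=1$ and $t=2.9$, Lemmas 3.4 and 3.5 still give a ratio of order $N$.

The proof keeps a plan of radius $r$ only near the region where a cheap plan is congested. This region has small volume. Cutting the plan off there leaves an imbalance, which we return by a flux of size at most about $\Lambda r$. We first do this for densities on a torus, and then transfer the result to pixels.

### 5.1 Fluxes on a torus

Let $\mathbb T=(\mathbb R/L\mathbb Z)^d$ for any $L>0$. We identify functions and measures on $\mathbb T$ with periodic ones on $\mathbb R^d$. Balls and convolutions are taken in $\mathbb R^d$, while $\|\cdot\|_1$ and $\operatorname{vol}$ refer to one period. Divergences are distributional, and pointwise statements hold almost everywhere. Let $\omega_s$ be the uniform probability density on the ball of radius $s$ around $0$.

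A plan is now a finite measure $\pi$ on $\mathbb T\times\mathbb T$. Its radius and length refer to the distance in $\mathbb T$. Fix a measurable choice of a shortest vector $v(x,y)$ from $x$ to $y$. The *flux* of $\pi$ is the vector measure

$$J_\pi=\int\!\!\int_0^1v(x,y)\,\delta_{x+\tau v(x,y)}\,d\tau\,d\pi(x,y).$$

It is linear in $\pi$ and has total variation at most $\operatorname{len}(\pi)$. Testing against a gradient shows that $\operatorname{div}J_\pi$ is the first marginal of $\pi$ minus the second.

We need two lemmas. The first turns a flux back into a plan, by the method of Moser (1965).

**Lemma 5.2 (From flux to plan).** *Let $\alpha,\gamma\ge m>0$ be integrable densities, and let $F$ be a bounded field with $\operatorname{div}F=\alpha-\gamma$. Then some plan from $\alpha$ to $\gamma$ has radius at most $\|F\|_\infty/m$ and length at most $\|F\|_1$.*

*Proof.* For smooth data, $\mu_\tau=(1-\tau)\alpha+\tau\gamma$ satisfies $\partial_\tau\mu_\tau+\operatorname{div}F=0$. So the flow with velocity $F/\mu_\tau$ carries $\alpha$ to $\mu_\tau$. Its speed is at most $\|F\|_\infty/m$. The mass-weighted distance travelled up to time $1$ is $\int_0^1\!\int|F|\,dx\,d\tau=\|F\|_1$.

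In general, mollify $\alpha,\gamma,F$. This preserves the assumptions and does not increase the norms of $F$. A weak limit of the resulting plans satisfies both bounds. □

The second lemma averages a field inside an open set without creating divergence. This is smoothing by pull-backs, which goes back to de Rham; see Christiansen and Winther (2008) for a variable smoothing radius. What matters here is that the constant in (iii) is close to $1$.

**Lemma 5.3 (Local averaging).** *Let $B\subsetneq\mathbb T$ be open, let $0<\eta<1$, and put $\rho(x)=\eta\operatorname{dist}(x,\mathbb T\setminus B)$. There is a linear operator $\mathcal A$ on bounded fields such that*

*(i) $\operatorname{div}Z=0$ implies $\operatorname{div}\mathcal AZ=0$,*

*(ii) $\mathcal AZ=Z$ outside $B$,*

*(iii) $|\mathcal AZ(x)|\le(1+2\eta)\,(\omega_{\rho(x)}*|Z|)(x)$ for $x\in B$.*

*Proof.* For $|z|\le1$, the map $\Phi_z(x)=x+\rho(x)z$ differs from the identity by a periodic $\eta$-Lipschitz map. It is therefore a bi-Lipschitz bijection of $\mathbb T$, with Jacobian $1+z\cdot\nabla\rho>0$. Put

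$$A_z=\det(D\Phi_z)\,(D\Phi_z)^{-1}=(1+z\cdot\nabla\rho)I-z\nabla\rho^T,$$

$$\mathcal AZ(x)=\int A_z(x)\,Z(\Phi_z(x))\,\omega_1(z)\,dz .$$

For smooth $\zeta$, a change of variables gives

$$\int A_z(Z\circ\Phi_z)\cdot\nabla\zeta=\int Z\cdot\nabla(\zeta\circ\Phi_z^{-1}).$$

If $Z$ is bounded and divergence-free, the right side vanishes because $\zeta\circ\Phi_z^{-1}$ is Lipschitz. This proves (i). Outside $B$ we have $\rho=0$, and hence $\nabla\rho=0$ almost everywhere, which gives (ii). Finally, (iii) follows from $\|A_z\|\le1+2\eta$. □

### 5.2 Removing the circulation

**Proposition 5.4 (Continuous bound).** *Let $\varepsilon,r>0$. Let $\alpha,\beta\ge0$ be densities on $\mathbb T$ with $1\le\alpha\le\Lambda$, joined by a plan $\pi$ of radius at most $r$. Let $u$ be a field and $f$ an integrable function such that*

$$\operatorname{div}u=\alpha-\beta,\qquad |u|\le rf,\qquad |\alpha-\beta|\le\omega_r*f .$$

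*Then some plan from $\alpha$ to $\beta$ has radius at most $(1+\Lambda+\varepsilon)r$ and length at most $Cr\|f\|_1$. The constant depends only on $d,\Lambda,\varepsilon$.*

*Proof.* Rescale the torus so that $r=1$. Choose $\eta\in(0,\frac12)$ so small that

$$\Lambda_\eta:=\eta+(1+2\eta)\big(\Lambda(1+\eta)^d+\eta\big)\le(1-\eta)(\Lambda+\varepsilon). \tag{5}$$

Put $D=1/\eta$ and $\delta=(\eta/3)^{d+2}/(1+\Lambda)$.

*Step 1: the congested region.* Let $Mf=\sup_{s\ge1}\omega_s*f$, and let $B$ be the open set $\{Mf>\delta\}$. Let $B^*$ consist of the points at distance less than $D^*=2D+3+1/\delta$ from $B$. Enlarging balls by $D^*$ shows that $Mf>\delta(1+D^*)^{-d}$ on $B^*$. The Hardy–Littlewood inequality, $\operatorname{vol}\{Mf>\tau\}\le C_d\|f\|_1/\tau$, therefore gives

$$\operatorname{vol}(B^*)\le C\|f\|_1. \tag{6}$$

If $B=\mathbb T$, then $\pi$ itself has length at most $\Lambda\operatorname{vol}(\mathbb T)\le C\|f\|_1$. So assume $B\ne\mathbb T$.

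*Step 2: cutting off the plan.* Choose a $\delta$-Lipschitz function $\chi:\mathbb T\to[0,1]$ that equals $1$ within distance $D+1$ of $B$ and vanishes beyond distance $D+1+1/\delta$. If $B$ is empty, take $\chi=0$. Split $\pi$ into $\pi'=\chi(y)\pi$ and $\pi''=\pi-\pi'$.

The marginals of $\pi'$ are $\chi'\alpha$ and $\chi\beta$ for some function $\chi'$ with values in $[0,1]$. Since $\pi$ has radius at most $1$, we have $|\chi'-\chi|\le\delta$, and $\chi'=0$ outside $B^*$. Define

$$\gamma=\chi'\alpha+(1-\chi)\beta .$$

Carrying out $\pi'$ and leaving $(1-\chi)\beta$ in place is a plan from $\gamma$ to $\beta$. It has radius at most $1$ and length at most $\Lambda\operatorname{vol}(B^*)$.

It remains to get from $\alpha$ to $\gamma$. Their difference is

$$g:=\alpha-\gamma=\operatorname{div}J_{\pi''}=(1-\chi)(\alpha-\beta)+(\chi-\chi')\alpha .$$

Outside $B$ we have $|\alpha-\beta|\le Mf\le\delta$. With (6) this gives

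$$\|g\|_\infty\le(1+\Lambda)\delta\le\eta^2,\qquad\|g\|_1\le C\|f\|_1. \tag{7}$$

In particular $\gamma\ge1-\eta$.

*Step 3: the return flux.* Let $V,V',V'',U$ be the convolutions of $J_\pi,J_{\pi'},J_{\pi''},u$ with $\omega_D$. These are bounded fields with $V=V'+V''$.

A segment of $\pi$ has length at most $1$. If it meets a ball of radius $D$, then both its endpoints lie in the concentric ball of radius $D+1$. Using $\alpha\le\Lambda$ and the choice of $\chi$, we obtain

$$|V|,|V'|\le\Lambda(1+\eta)^d,\qquad V''=0\text{ on }B,\qquad V'=0\text{ outside }B^*. \tag{8}$$

The field

$$q(x)=\int\!\!\int_0^1z\,g(x-\tau z)\,d\tau\,\omega_D(z)\,dz$$

has divergence $g-\omega_D*g$. By (7), it satisfies $\|q\|_\infty\le\eta$ and $\|q\|_1\le C\|f\|_1$. With the operator of Lemma 5.3, define

$$F=q+V''-\mathcal A(V-U).$$

Since $\operatorname{div}V''=\omega_D*g$ and $\operatorname{div}(V-U)=0$, we have $\operatorname{div}F=g$.

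*Step 4: the size of the return flux.* By (8) and Lemma 5.3(ii),

$$F=q-V'+U\ \text{ outside }B,\qquad F=q-\mathcal AV+\mathcal AU\ \text{ on }B .$$

Outside $B$ we have $|U|\le Mf\le\delta\le\eta$.

For $x\in B$, put $m=\max\{\rho(x),D\}$ and pick $x_0\notin B$ with $|x-x_0|=\rho(x)/\eta$. The kernel $\omega_{\rho(x)}*\omega_D$ is bounded by $\|\omega_m\|_\infty$ and supported within radius $2m$. The ball of radius $2m$ around $x$ lies in the ball of radius $3m/\eta$ around $x_0$. Hence

$$(\omega_{\rho(x)}*|U|)(x)\le(\omega_{\rho(x)}*\omega_D*f)(x)\le(3/\eta)^dMf(x_0)\le\eta .$$

Together with (8) and Lemma 5.3(iii), these bounds give $\|F\|_\infty\le\Lambda_\eta$. Outside $B^*$ we have $F=q+U$, so (6) gives $\|F\|_1\le C\|f\|_1$.

By Lemma 5.2 and (5), some plan from $\alpha$ to $\gamma$ has radius at most $\Lambda+\varepsilon$ and length at most $C\|f\|_1$. Glue it to the plan of Step 2. □

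### 5.3 Back to pixels

A short continuous move may become much longer when it is rounded to pixels. We therefore control the moved mass instead of the length.

**Proposition 5.5 (Moving little mass).** *Let $0<\varepsilon<1$ and $\sqrt d/\varepsilon\le r\le2\sqrt d\,N$. Let $1\le\mathbf a\le\Lambda$ and $\mathbf b\ge0$ be such that $r$ is feasible, and let $Y$ be any plan from $\mathbf a$ to $\mathbf b$. Then some plan $X$ from $\mathbf a$ to $\mathbf b$ has radius at most $(1+\Lambda+3\varepsilon)r$ and satisfies*

$$\operatorname{mov}(X)\le CE,\qquad\text{where }\ E=\|\mathbf a-\mathbf b\|_1+\operatorname{len}(Y)/r .$$

*Proof.* *Step 1: lifting.* Identify the pixels with the unit cubes that tile $[0,N]^d$. Their images under the $2^d$ coordinate reflections tile $\mathbb T=(\mathbb R/2N\mathbb Z)^d$. Let $\kappa_i$ be the indicator of the $2^d$ copies of pixel $i$, convolved with $\omega_{\varepsilon r/2}$. Then $\sum_i\kappa_i=1$ and $\int\kappa_i=2^d$. Put $\alpha=\sum_ia_i\kappa_i$ and $\beta=\sum_ib_i\kappa_i$, so that $1\le\alpha\le\Lambda$.

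A pixel plan lifts to a plan from $\alpha$ to $\beta$ by translating the smoothed cubes within each reflected copy. This does not increase the radius. The flux $u$ of the lift of $Y$ is a convolution with $\omega_{\varepsilon r/2}$, hence an integrable field, and $\|u\|_1\le2^d\operatorname{len}(Y)$.

Let $f_0$ equal $|a_i-b_i|$ on the copies of pixel $i$, and put $f=|u|/r+(2/\varepsilon)^df_0$. Since $\omega_{\varepsilon r/2}\le(2/\varepsilon)^d\omega_r$, Proposition 5.4 applies. It yields a plan $\pi$ of radius at most $R_0=(1+\Lambda+\varepsilon)r$ and length at most $CrE$.

*Step 2: leaving most mass in place.* Partition $\mathbb T$ into congruent cubes with side between $r/(2\sqrt d)$ and $r/\sqrt d$. Under a uniformly random translation of the partition, two points at distance $\Delta$ are separated with probability at most $2d\Delta/r$. Fix a translation for which the part of $\pi$ between different cubes has mass at most $CE$, and keep that part.

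The marginals $\alpha^\circ,\beta^\circ$ of the remaining part have equal mass in each cube, and $\|\alpha^\circ-\beta^\circ\|_1\le CE$. Leave $m=\min\{\alpha^\circ,\beta^\circ\}$ in place, and match the rest arbitrarily within each cube. The new plan still has radius at most $R_0$. It consists of a stationary density $m\le\min\{\alpha,\beta\}$ and a part $\pi^*$ of mass at most $CE$.

*Step 3: rounding.* Define the probability vectors

$$P(x)=\big(a_i\kappa_i(x)/\alpha(x)\big)_i,\qquad P'(y)=\big(b_j\kappa_j(y)/\beta(y)\big)_j,$$

the latter where $\beta(y)>0$. Let $\Pi(x)$ be the usual maximal coupling of $P(x)$ and $P'(x)$. Its off-diagonal mass is $\frac12\|P(x)-P'(x)\|_1$. Then

$$X=2^{-d}\Big(\int P(x)P'(y)^T\,d\pi^*(x,y)+\int\Pi(x)\,m(x)\,dx\Big)$$

is a plan from $\mathbf a$ to $\mathbf b$.

Folding $\mathbb T$ onto $[0,N]^d$ is 1-Lipschitz. It maps the support of $\kappa_i$ to within $\sqrt d/2+\varepsilon r/2\le\varepsilon r$ of the center of pixel $i$. So $X$ has radius at most $R_0+2\varepsilon r$. Finally, where $m>0$,

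$$m\|P-P'\|_1\le\alpha\|P-P'\|_1\le\|\alpha P-\beta P'\|_1+|\alpha-\beta|\le2\sum_i|a_i-b_i|\kappa_i .$$

Integrating, and adding the mass of $\pi^*$, gives $\operatorname{mov}(X)\le CE$. □

*Proof (of Theorem 5.1).* Choose $\varepsilon\in(0,1)$ with $(1+\Lambda+3\varepsilon)(1+\varepsilon)+\varepsilon\le t$, and put $r_0=\sqrt d/\varepsilon$. We may assume $r\le\sqrt d\,N$, since otherwise $T_{tr}=T$.

Take a plan of cost $T$. Let $Y$ carry out its moves longer than $\varepsilon r$ and leave all other mass in place. Let $\mathbf b'$ be the second marginal of $Y$. The postponed short moves form a plan $Y'$ from $\mathbf b'$ to $\mathbf b$, of radius at most $\varepsilon r$ and cost at most $T$. Gluing a plan of radius at most $r$ with the transpose of $Y'$ shows that $(1+\varepsilon)r$ is feasible for $\mathbf a,\mathbf b'$. Moreover,

$$\|\mathbf a-\mathbf b'\|_1\le\frac{2T}{(\varepsilon r)^p},\qquad\operatorname{len}(Y)\le\frac{T}{(\varepsilon r)^{p-1}} .$$

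Proposition 5.5, with $(1+\varepsilon)r$ in place of $r$, gives a plan from $\mathbf a$ to $\mathbf b'$ of radius at most $(t-\varepsilon)r$ that moves mass at most $CT/r^p$. Its cost is thus at most $CT$. Gluing it with $Y'$ completes the proof. □

## 6 APPLICATIONS

We now return to IPF and to the choice of its kernel.

**Costs of the IPF limits.** Fix the regularization $\lambda>0$; in this paragraph constants may also depend on it. Write $\widehat T_R=\operatorname{cost}(\widehat K_R)$. For an integer $r$, let $\widehat Q_t(r)$ be the supremum of $\widehat T_{tr}/\widehat T_\infty$ over all $N\ge r$ and all $(\Lambda,r)$-pairs. This compares sparse IPF directly with dense IPF.

**Corollary 6.1 (Threshold for IPF).** *For all sufficiently large $r$, we have $\widehat Q_t(r)\ge c\,r^{1/4}$ if $1\le t\le1+\Lambda$, and $\widehat Q_t(r)\le C$ if $t>1+\Lambda$.*

*Proof.* The limit $\widehat K_R$ minimizes $\lambda\operatorname{cost}(X)-\mathcal H(X)$, where

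$$\mathcal H(X)=-\sum_{i,j} X_{ij}\log(X_{ij}/a_i)\ge0 .$$

Gibbs' inequality in each row gives

$$\mathcal H(X)\le\tfrac\lambda2\operatorname{cost}(X)+\|\mathbf a\|_1\log\sum_{z\in\mathbb Z^d}\exp(-\lambda|z|^p/2).$$

Compare $\widehat K_R$ with a plan that attains $T_R$. For every feasible $R\le\infty$ we obtain

$$T_R\le\widehat T_R\le2T_R+CN^d. \tag{9}$$

The dense limit $X=\widehat K_\infty$ is a diagonal scaling of $K_\infty$ (Sinkhorn, 1967). So adjacent pixels satisfy $X_{ij}X_{ji}=\exp(-2\lambda)X_{ii}X_{jj}$. If both diagonal entries exceed $\frac12$, then $X_{ij}+X_{ji}\ge\exp(-\lambda)$. Otherwise one of the two rows moves mass at least $\frac12$. Summing over $\lfloor N^d/2\rfloor$ disjoint adjacent pairs gives $\widehat T_\infty\ge cN^d$.

For $t>1+\Lambda$, Theorem 5.1 and (9) now yield $\widehat T_{tr}\le C(T+N^d)\le C\widehat T_\infty$.

For $t\le1+\Lambda$, take the pair from the proof of Theorem 3.2 with $\varepsilon=r^{-1/2}$, and with $N$ so large that $\theta=r^{-1/4}$. Then $h\ge\sqrt r$, so $\theta h^p\ge1$. By (2) and (9), $\widehat T_{tr}\ge ch^pN^d$ and $\widehat T_\infty\le C\theta h^pN^d$. □

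**The doubling rule.** Suppose that the radius runs through powers of two until it is feasible, and is then doubled $m$ more times. The rule of Kurras (2015) is the case $m=0$. For the ratio $T_R/T$ at the final radius $R$, our theorems give the following.

- If $2^m<1+\Lambda$ and the search starts at radius $1$, the worst ratio has order $N$.
- If $2^m=1+\Lambda$, the ratio is unbounded for every fixed starting radius.
- If $2^m>1+\Lambda$ and the starting radius is at least $r_0$, the ratio is bounded.

Indeed, on a hard pair with $r$ a power of two that is at least the starting radius, the search stops no later than at $r$. The upper bounds apply with $r$ equal to the first feasible radius found.

So the number of additional doublings needed for a constant-factor guarantee is exactly $\lfloor\log_2(1+\Lambda)\rfloor+1$. One is never enough, and two suffice for $\Lambda<3$. Without a bound on the contrast, no fixed number suffices. The lower bounds hold for every plan on the support of the kernel, so replacing IPF by a symmetrized variant or by an exact solver does not avoid them.

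## 7 CONCLUSION

The radius at which sparse IPF converges can be too small for it to approximate the transport cost. For source intensities in $[1,\Lambda]$ and large radii, a constant-factor guarantee holds exactly when the feasible radius is enlarged by a factor greater than $1+\Lambda$. Below that factor, the worst loss has order $N/r$.

Three quantitative questions remain. At the threshold we have not determined the exact order, which lies between the bounds of Theorems 3.2 and 4.1. Above it, Theorem 3.2 forces the constant to grow at least like $(t-1-\Lambda)^{-1/2}$ as $t$ approaches the threshold, while our proof gives a much larger constant. Finally, we have only studied the limits of IPF, and not the effect of the radius on the number of iterations.
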